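# An All-or-Nothing Law for Pointwise Persistency in the Planar Potts Model with Lipschitz Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which parts of the interfaces of an optimal partition can be certified by persistency methods. We treat the planar minimal partition problem with Lipschitz data and all certificates given by a pointwise substitution of labels that never increases the energy. On a connected interface network containing a triple junction, such a certificate either locates the whole network exactly, or leaves undecided a band around each compact part of it. The width of the band does not depend on the certificate. If the certificate is verified with the standard convex relaxation, the second case always occurs. Consequently, if the continuous minimizer is unique, then on sufficiently isotropic and fine grids no pixel near such a part is fixed by iterative pruning, Kovtun's method, MQPBO or maximum persistency over the local polytope. Examples show that the Lipschitz and the isotropy assumptions cannot be dropped.

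## 1 Introduction

### 1.1 Problem Formulation

**Continuous model.** Let $\Omega=(-1,1)^2$ and let $c:\Omega\to\mathbb R^k$ be Lipschitz. Put

$$J(u)=TV(u;\Omega)+\int_\Omega\langle c,u\rangle\,dx,\qquad TV(u;O)=\frac12\sum_{l=1}^k|Du^l|(O).\tag{1.1}$$

In the minimal partition problem $u$ takes values among the basis vectors $e_1,\dots,e_k$, and $TV(u;\cdot)$ is the length measure of its jump set. In the standard relaxation [17], $u$ takes values in the simplex.

Swoboda, Savchynskyy, Kappes and Schnörr [15] start from the continuous problem and ask on which set a relaxed solution can be proved optimal, or *persistent*. They answer this for graphs by a pruning algorithm and name better discretizations as future work. On a graph, pruning may remove the neighbourhood of a doubtful spot and then stop, so that the rest of an interface is certified. We ask whether this can happen in the continuous problem. *Can an interface network be certified in part?*

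**Discrete model.** Divide $\Omega$ into square pixels of side $h$, where $1/h\in\mathbb N$, and identify pixels with their centres. A *stencil* is a finite set of nonzero offsets $o\in\mathbb Z^2$, including $(1,0)$ and $(0,1)$, with weights $\alpha_o>0$. It defines the Potts energy

$$J_h(u)=h^2\sum_x\langle c(x),u(x)\rangle+\frac h2\sum_o\alpha_o\sum_{x,\,x+ho\in\Omega}\ \sum_{l=1}^k|u^l(x+ho)-u^l(x)|.\tag{1.2}$$

The stencil measures length by the norm $\varphi(\nu)=\sum_o\alpha_o|\langle o,\nu\rangle|$. We call $\max_{|\nu|=1}|\varphi(\nu)-1|$ its *anisotropy*. The weights of Boykov and Kolmogorov [2] make it arbitrarily small.

### 1.2 Related Work and Contribution

The persistency literature known to us deals with finite graphs. It gives sufficient criteria and algorithms that find the largest set satisfying them. We have found no description of these sets in the continuum or under mesh refinement.

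**Improving mappings.** Shekhovtsov [12, Sect. 4] showed that dead-end elimination, MQPBO [7], Kovtun's method [8] and iterative pruning [15] all construct a pixelwise substitution of labels that does not increase the energy anywhere on the local polytope. Pruning was extended to general models in [16]. The maximum persistency algorithms [12, 13] find the best substitution within a large subclass. *Our results apply to all pointwise substitutions*, whether or not they can be found efficiently.

**Relaxations.** The standard relaxation is weaker than that of Chambolle, Cremers and Pock [3], and it has been observed numerically to fail on triple junction examples. We prove the local form of this failure that we need (Lemma 2). The corner-cutting step there is familiar from wet foams, see [11]. Our contribution is that *the loss of persistency spreads from the junction along the whole network*, however long it is.

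**Geometric tools.** Along a single arc our result resembles the strong maximum principle for minimal surfaces [14]. The proof uses the planar regularity theory in [4], paired calibrations [9], and the relative energy method of Fischer, Hensel, Laux and Simon ([6, Lemma 9], and [5] for curved junctions). The density estimate in Lemma 1 follows a classical pattern, see [10].

### 1.3 Organization

The paper contains

- the all-or-nothing law, which involves no relaxation, see Section 2,
- its consequences for the standard relaxation and for grids, see Section 2,
- two examples concerning the assumptions, see Section 3.

The statements of Section 2 are proved in Section 5.

### 1.4 Notation

Let $D$ and $D'$ be the sets of measurable maps from $\Omega$ to $\{e_1,\dots,e_k\}$ and to its convex hull, respectively. We set $J=\infty$ outside $BV$ and ignore null sets. For $S\subset\Omega$ let $\operatorname{spt}S$ be the set of $x\in\Omega$ with $|S\cap B_r(x)|>0$ for all $r>0$. We use compactness, lower semicontinuity and slicing in $BV$ as in [1, Ch. 3].

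**Definition 1** (after [12]). *A* substitution *is a map $p(u)=\sum_lu^lp_l$ with $p_1,\dots,p_k\in D$ and $p\circ p=p$. It is* improving *if $J(p(u))\le J(u)$ for all $u\in D$, and* relaxed improving *if this holds for all $u\in D'$. It* eliminates *label $l$ on the set $S_l(p)=\{p_l\ne e_l\}$, and it* fixes *a point where it eliminates all labels but one. The same terms are used for $J_h$.*

An improving substitution turns a minimizer into a minimizer that uses no eliminated label. The criterion of [15] corresponds to the *all-to-one* substitution, which writes a given labeling on a set $A$ and changes nothing elsewhere.

Throughout, $y$ is a minimizer of $J$ on $D$. Let $\mathcal P$ be the set of improving substitutions with $p(y)=y$. If $y$ is the only minimizer, then $\mathcal P$ contains all improving substitutions.

Since $c$ is bounded, $y$ minimizes length up to a constant times the area changed. By [4, Thm. 5.2], its closed jump set $\Sigma\subset\Omega$ is a locally finite union of $C^{1,1}$ arcs, which meet only in *junctions* of three arcs at $120^\circ$. Let $E_i$ be the open region of label $i$. Label $i$ is *present* at $q\in\Sigma$ if $q\in\partial E_i$.

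## 2 Persistency along Interface Networks

We begin with the fact that a label cannot be eliminated on a thin set. For a norm $\varphi$, let $J^\varphi$ be (1.1) with $\varphi(Du^l)$ in place of $|Du^l|$. Put $\Lambda=1+\max_{l,m}\|c^l-c^m\|_\infty$.

**Lemma 1.** *Let $\frac12\le\varphi\le2$ on the unit circle and let $p$ be improving for $J^\varphi$. If $x\in\operatorname{spt}S_i(p)$, $B_r(x)\subset\Omega$ and $r\le1/(2\Lambda)$, then $|S_i(p)\cap B_r(x)|\ge\pi r^2/100$.*

There are two extreme ways in which a substitution can treat a label at the border of its region.

**Definition 2.** *Let $p\in\mathcal P$ and let $i$ be present at $q\in\Sigma$. Label $i$ is* free *at $q$ if $q\notin\operatorname{spt}S_i(p)$. It is* pinned *at $q$ if the set $\{p_i\neq y\}$ has Lebesgue density $0$ at $q$.*

A free label remains possible in a whole neighbourhood of $q$. A pinned label is replaced by the optimal one right up to the interface. The two cases exclude each other.

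**Theorem 1.** *Let $c$ be Lipschitz.*

*(a) For $p\in\mathcal P$, on each connected component of $\partial E_i\cap\Omega$ label $i$ is either free everywhere or pinned everywhere.*

*(b) Let $N$ be a connected component of $\Sigma$ that contains a junction, and let $K\subset N$ be compact. There is $\delta>0$ such that every $p\in\mathcal P$ satisfies one of the following.*

- ***All:*** *at every point of $N$, all present labels are pinned.*
- ***Nothing:*** *at every point of $N$, all present labels are free. Moreover, for $q\in K$, no label present at $q$ is eliminated in $B_\delta(q)$.*

The width $\delta$ is independent of $p$. Thus a substitution that confines these interfaces to a sufficiently thin band already determines their exact position. Since no relaxation is involved, this also applies to certificates obtained from arbitrarily tight relaxations.

The idea of the proof is to shift the interfaces locally by a distance $t$. This costs $O(t^2)$, so the image of the shifted partition under $p$ is also optimal up to $O(t^2)$. That budget is too small to undo the shift on one piece of the network and keep it on an adjacent piece.

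For the standard relaxation the first alternative is impossible, because of the next lemma.

**Lemma 2.** *Let $Y$ be the partition of $\mathbb R^2$ into three $120^\circ$ sectors at the origin, with labels $1,2,3$. There is $U:\mathbb R^2\to\operatorname{conv}\{e_1,e_2,e_3\}$, equal to $Y$ outside a compact subset of $B_1$, with $TV(U;B_1)<TV(Y;B_1)$.*

**Theorem 2.** *In the setting of Theorem 1(b), every relaxed improving $p\in\mathcal P$ satisfies the alternative Nothing.*

Pruning tests several labels jointly, whereas Kovtun's one-against-all method tests one label at a time. When every network has a junction, joint testing gains nothing in the continuum.

**Corollary 1.** *Suppose that every component of $\Sigma$ contains a junction, and that writing $y$ on $A$ is relaxed improving. Then $\operatorname{spt}A\cap\Sigma=\emptyset$, and for each $i$, writing $e_i$ on $A\cap E_i$ is relaxed improving by itself.*

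The obstruction already appears for a fixed finite stencil, and it holds pixel by pixel.

**Assumption 1.** *The labeling $y$ is the only minimizer of $J$ on $D$.*

**Theorem 3.** *Let $c,N,K$ be as in Theorem 1(b) and let Assumption 1 hold. There is $\delta>0$ with the following property. For every stencil of anisotropy at most $\delta$ there is $h_0>0$ such that, for $h<h_0$, every relaxed improving substitution $p$ for $J_h$ satisfies*

$$p_i(x)=e_i\qquad\text{whenever } q\in K,\ |x-q|\le\delta\text{ and } i\text{ is present at }q.$$

*In particular, no pixel within distance $\delta$ of $K$ is fixed.*

*Remark 1.* For relaxed $u$, the value $J_h(u)$ is the least cost of a point of the local polytope with unary marginals $u$. Hence a substitution that is improving on the local polytope in the sense of [12] is relaxed improving in ours. Theorem 3 therefore covers [7, 8, 15], and [12, 13, 16] when run on the local polytope.

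*Remark 2.* Theorem 3 also covers running these methods one after another on the reduced problem, as in the method KMQPBO100 of [15]. The composed map never increases $J_h$. Its $k!$-th power is a substitution and fixes at least the same pixels.

## 3 Examples

**Hölder data.** Theorem 1(a) fails for every Hölder exponent $0<\beta<1$. Take $k=2$, $c^1=\lambda\operatorname{sign}(x_2)|x_2|^\beta$ and $c^2=0$, and write $F=\{u=e_2\}$. The field $(0,1-x_2^2)$ shows that $\operatorname{Per}(F;\Omega)\ge\int_F2x_2$, with equality for the upper half of $\Omega$. For $\lambda>2$ this half is therefore the unique minimizer.

Let $g(s)=\frac12\max(s,0)^{2/(1-\beta)}$, so that $g''\le Cg^\beta$, and let $S=\{x\in\Omega:x_2>g(x_1)\}$. On $S$ put

$$\xi=\Big(1-\Big(\frac{x_2-g}{1-g}\Big)^2\Big)\frac{(-g',1)}{\sqrt{1+g'^2}}.$$

Then $|\xi|\le1$ and $|\operatorname{div}\xi|\le g''+Cx_2\le C'x_2^\beta$. On the graph of $g$ the field is the inner normal of $S$, and on $\partial\Omega$ its outward component is nonpositive. With $G=S\setminus F$, the divergence theorem gives

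$$\operatorname{Per}(F\cup S;\Omega)-\operatorname{Per}(F;\Omega)\le\mathcal H^1(\partial^*G\cap\partial S\cap\Omega)-\operatorname{Per}(G;S)\le-\int_G\operatorname{div}\xi\le C'\int_Gx_2^\beta .$$

So writing $e_2$ on $S$ is improving for $\lambda\ge C'$. Label 1 is pinned at $(x_1,0)$ for $x_1<0$ and free for $x_1>0$.

**The 4-neighbourhood.** Theorem 3 fails for the stencil $\{(1,0),(0,1)\}$ with unit weights. Let $T$ be the partition of $\Omega$ into the upper half $R_1$, the lower left quarter $R_2$ and the lower right quarter $R_3$. With $\psi(s)=1-s^2$ put

$$\xi_1=\tfrac12(0,\psi(x_2)),\quad\xi_2=\tfrac12(-\psi(x_1),-\psi(x_2)),\quad\xi_3=\tfrac12(\psi(x_1),-\psi(x_2)).$$

Let $c^l=\operatorname{div}\xi_l+d^l$, where $d^l\ge0$ is Lipschitz and vanishes exactly on $\overline{R_l}$. On each edge,

$$\tfrac12|u^l(x+ho)-u^l(x)|\ge\langle\xi_l(x+ho/2),o\rangle\,\big(u^l(x+ho)-u^l(x)\big),$$

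with equality for $T$. Central differences are exact for quadratics, so summation by parts gives $J_h(u)\ge h^2\sum_x\langle d(x),u(x)\rangle$ and $J_h(T)=0$. Thus $T$ is the unique relaxed minimizer, and pruning fixes *every* pixel for every $h$.

We now choose $d$ so that the remaining hypotheses of Theorem 3 hold. First take $d^l=\lambda\operatorname{dist}(\cdot,R_l)$. Comparison with $T$ shows that, as $\lambda\to\infty$, minimizers of $J$ converge to $T$ in $L^1$ and in total length. Their length in the annulus $\frac14<|x|<\frac34$ then tends to $\frac32$. The circles in this annulus meet all three labels, except for a set of radii of vanishing measure. By the coarea formula, for large $\lambda$ some circle crosses $\Sigma$ transversally in exactly three regular points. Since three is odd, it encloses a junction.

Fix such a $\lambda$. Among the minimizers choose $y$ with least $\int\langle d,y\rangle$, and add $\operatorname{dist}(\cdot,R_l)\operatorname{dist}(\cdot,E_l)$ to $d^l$. This leaves $J(y)$ unchanged. Any minimizer for the new data is a minimizer for the old data and agrees at almost every point with $y$ or with $T$. By the choice of $y$ it equals $y$, so Assumption 1 holds.

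## 4 Conclusion and Outlook

For planar minimal partitions with Lipschitz data, a pointwise substitution certifies a connected network with a junction entirely or not at all. With the standard relaxation it certifies none of it. Passing to a more faithful discretization can therefore destroy persistency, as in the second example of Section 3.

Our width $\delta$ comes from compactness and may be small, so the results do not say that the undecided area is large. Explicit bounds on $\delta$ and the three-dimensional case remain open.

## 5 Appendix

### Lemma 1

*Proof.* Let $\mu(r)=|S_i\cap B_r(x)|>0$. Let $u=e_i$ on $B_r(x)$ and $u=p_i$ elsewhere. Then $p(u)=p_i$, so $J^\varphi(p_i)\le J^\varphi(u)$. For almost every $r$ this gives $\frac12TV(p_i;B_r(x))\le2\mu'+\Lambda\mu$. By the isoperimetric inequality,

$$2\sqrt{\pi\mu}\le\operatorname{Per}(S_i\cap B_r(x))\le TV(p_i;B_r(x))+\mu'\le5\mu'+2\Lambda\mu .$$

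For $r\le1/(2\Lambda)$ we have $2\Lambda\mu\le\sqrt{\pi\mu}$. Hence $(\sqrt\mu)'\ge\sqrt\pi/10$, and integration gives the claim. ∎

### Lemma 2

*Proof.* Let $T_r$ be the triangle with vertices on the three rays at distance $r<\frac12$ from $0$. Put $Z=(1-1_{T_r})Y$. Then

$$TV(Z;B_1)=3(1-r)+\tfrac{3\sqrt3}{2}r\le3-0.4\,r .$$

Take $\chi\in C_c^\infty(B_1)$ with $\chi=1$ on $B_{1/2}$, and put $\Phi_z=\mathrm{id}+\chi z$ for small $z$. The three ray directions sum to zero, so the first variation of length vanishes and $TV(Y\circ\Phi_z^{-1};B_1)\le3+C|z|^2$. Since $\Phi_z$ is a translation near $T_r$, we get $TV(Z\circ\Phi_z^{-1};B_1)\le3-0.4r+C|z|^2$.

Let $\bar Z$ be the average of $Z\circ\Phi_z^{-1}$ over $z\in B_R$. Its components are nonnegative and sum to $1-g$, where $g=1_{T_r}*1_{B_R}/(\pi R^2)$. Moreover $|Dg|(\mathbb R^2)\le2|T_r|/R\le2.6\,r^2/R$. So $U=\bar Z+ge_1$ is admissible, and by convexity

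$$TV(U;B_1)\le3-0.4\,r+CR^2+1.3\,r^2/R .$$

For $r=R/10$ and small $R$ this is less than $3$. ∎

### Local setting for Theorem 1

Fix $q\in\Sigma$ and take it as the origin. Let $n=3$ if $q$ is a junction and $n=2$ otherwise. Near $q$, the set $\Sigma$ consists of $n$ arms $\gamma_a(s)$, numbered counterclockwise and parametrized by arc length from $q$. Let $\tau_a(s)$ be the tangent and $\nu_a(s)$ its rotation by $+90^\circ$. Without an argument, $\tau_a$ and $\nu_a$ denote the values at $s=0$. Note that $\sum_a\nu_a=0$.

Number the labels so that $\nu_a(s)$ points from $E_a$ into $E_{a+1}$, with indices modulo $n$. Write $\nu_a'(s)=\kappa_a(s)\tau_a(s)$. The Euler–Lagrange equation is

$$\kappa_a(s)=(c^{a+1}-c^a)(\gamma_a(s)),\tag{5.1}$$

so the arms are $C^{2,1}$ up to $q$. Put $\Psi_a(s,\rho)=\gamma_a(s)+\rho\nu_a(s)$ and

$$G_a=\Psi_a(\{0<s<\ell,\ |\rho|<s/2\}).$$

Choose $\ell$ so small that $B_{2\ell}\subset\Omega$ meets $\Sigma$ only in the arms, the $G_a$ are disjoint, $(s,\rho)$ are coordinates on $G_a$ with $|\rho|=\operatorname{dist}(\cdot,\Sigma)$, and $\langle\nu_a,\nu_a(s)\rangle\ge\frac12$.

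Define $\zeta_1,\dots,\zeta_n\in\mathbb R^2$ by $\zeta_{a+1}-\zeta_a=\nu_a$ and $\sum_a\zeta_a=0$. Put $\zeta_l=0$ for $l>n$. Then $|\zeta_l|\le1/\sqrt3$. As $t\to0$, the labeling $y(t\,\cdot)$ converges to the partition $Y$ with closed regions

$$Q_i=\{x:\langle\zeta_i-\zeta_j,x\rangle\ge0\text{ for all }j\le n\},\qquad i\le n.$$

We have $\tau_a\in Q_a\cap Q_{a+1}$, $\zeta_a\in\operatorname{int}Q_a$ and $\langle\zeta_a,\nu_a\rangle<0$.

On $G_a$ let $\theta$ be the angle from $\tau_a$ to $\tau_a(s)$. This function is Lipschitz on $\bigcup_aG_a$, because $|\theta(x)|\le C|x|$ and the $G_a$ are separated by positive angles. Extend it to a Lipschitz function on $\mathbb R^2$. Let $\Theta(x)$ be the rotation by $\theta(x)$ and put $\xi_l=\Theta\zeta_l$. On $G_a$ we have $\xi_{a+1}-\xi_a=\nu_a(s)$ and $\Theta\tau_a=\tau_a(s)$.

Finally let $B=B_{\ell/4}$, and take $\chi\in C_c^\infty(B;[0,1])$ with $\chi=1$ on $B_{\ell/8}$. Define the shifted partitions $y_z=y\circ(\mathrm{id}+\chi z)^{-1}$ and $Y_z=Y(\cdot-z)$.

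Three lemmas prepare the proof of Theorem 1.

**Lemma 3.** *There are $C,t_0>0$ such that for all $p\in\mathcal P$, all $|z|\le t\le t_0$ and all balls $B_{2r}(x)\subset B$, the labeling $v=p(y_z)$ satisfies:*

*(i) the subset of $G_a$ where $v\notin\{e_a,e_{a+1}\}$ has area at most $Ct^2$;*

*(ii) $TV(v;B_r(x))\le C(r+t^2)$, and $|Dv^l|(B)\le Ct^2$ for $l>n$;*

*(iii) for $i\le n$ and every unit vector $b\in Q_i$, the negative part of the measure $\langle\Theta b,Dv^i\rangle$ has mass at most $Ct\,(r+t^2)^{1/2}$ in $B_r(x)$.*

*Proof.* The function $z\mapsto J(y_z)$ is $C^{1,1}$ near $0$. Indeed, the length is smooth in $z$. The gradient of the data term is an integral over the moved arms of $c^a-c^{a+1}$ times the normal velocity, and this is Lipschitz in $z$. Since $z=0$ is a minimum,

$$J(v)\le J(y_z)\le J(y)+Ct^2.\tag{5.2}$$

As $p(y)=y$, we have $v=y$ wherever $y_z=y$. So $v=y$ outside $\{x\in\operatorname{supp}\chi:\operatorname{dist}(x,\Sigma)\le t\}$. This compact set has area $O(t)$ and lies in the open set

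$$O=B_{8t}\cup\bigcup_aL_a,\qquad L_a=\Psi_a\big((5t,\ell)\times(-2t,2t)\big)\subset G_a .$$

*(i).* The data terms of $v$ and $y$ differ by $O(t)$, so (5.2) gives $TV(v;O)\le n\ell+Ct$. For almost every $s$, the slice $\rho\mapsto v(\Psi_a(s,\rho))$ in $L_a$ starts at $e_a$ and ends at $e_{a+1}$. It jumps at least once, and at least twice if it takes a third value. Let $m_a$ be the measure of the set of $s$ of the latter kind. Since $|\nabla s|\le1+Ct$ on $L_a$, slicing gives

$$TV(v;O)\ge(1-Ct)\sum_a(\ell-5t+m_a).$$

Hence $m_a\le Ct$. The strips have width $4t$ and $|B_{8t}|\le Ct^2$, so (i) follows.

*(ii).* On the jump set $\Sigma_v$ of $v$, let $n_v$ be the unit normal pointing from label $j$ into label $i$. Put $\omega=1-\langle\xi_i-\xi_j,n_v\rangle$. Then

$$\omega=\tfrac12|n_v-(\xi_i-\xi_j)|^2\ \text{ if }i,j\le n,\qquad\omega\ge\tfrac25\ \text{ otherwise}.\tag{5.3}$$

As measures on $B$, we have $TV(v;\cdot)=\omega\,\mathcal H^1|_{\Sigma_v}+\sum_l\langle\xi_l,Dv^l\rangle$ and $TV(y;\cdot)=\sum_l\langle\xi_l,Dy^l\rangle$. Therefore

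$$TV(v;\cdot)=TV(y;\cdot)+\omega\,\mathcal H^1|_{\Sigma_v}+\sum_l\langle\xi_l,D(v^l-y^l)\rangle.\tag{5.4}$$

With the bounded functions $f_l=c^l-\operatorname{div}\xi_l$, integration by parts yields

$$J(v)-J(y)=\int_{\Sigma_v\cap B}\omega\,d\mathcal H^1+\int_B\sum_lf_l\,(v^l-y^l)\,dx .$$

On $G_a$ we have $\operatorname{div}(\xi_{a+1}-\xi_a)=\kappa_a/(1+\rho\kappa_a)$. By (5.1) and the Lipschitz continuity of $c$, it follows that $|f_{a+1}-f_a|\le C|\rho|$. So the part of $L_a$ where $v\in\{e_a,e_{a+1}\}$ contributes $O(t^2)$ to the last integral. The rest of $O$ has area $O(t^2)$ by (i). With (5.2) we obtain

$$\int_{\Sigma_v\cap B}\omega\,d\mathcal H^1\le Ct^2.\tag{5.5}$$

The bound for $l>n$ follows from (5.3) and (5.5). For the other bound, test (5.4) with a cutoff that equals $1$ on $B_r(x)$, is supported in $B_{2r}(x)$ and has gradient at most $2/r$. The three terms on the right are at most $Cr$, $Ct^2$ and, after integration by parts, $Cr$.

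*(iii).* For $j\le n$ we have $\langle\Theta b,\xi_i-\xi_j\rangle=\langle b,\zeta_i-\zeta_j\rangle\ge0$. In both cases of (5.3), the normal pointing into label $i$ therefore satisfies $\langle\Theta b,n_v\rangle\ge-2\sqrt\omega$. Now apply the Cauchy–Schwarz inequality, (5.5) and (ii). ∎

**Lemma 4.** *Let $p^m\in\mathcal P$ and $t_m\downarrow0$. Along a subsequence, $p^m_i(t_m\cdot)\to\pi_i$ in $L^1_{loc}(\mathbb R^2)$ for $i\le n$. Write $\pi(u)=\sum_{i\le n}u^i\pi_i$. There are functions $F_a$ with $|F_a(d)|\le|d|$ such that for every $z$*

$$\pi(Y_z)=Y_{z'},\qquad\text{where }\ \langle z',\nu_a\rangle=F_a(\langle z,\nu_a\rangle)\ \text{ for all }a .$$

*If $n=3$, then either $\pi_i=e_i$ for all $i\le3$, or $\pi_i=Y$ for all $i\le3$.*

*Proof.* For fixed $z$ put $w_m=p^m(y_{t_mz})(t_m\cdot)$. We apply Lemma 3 with $t=(1+|z|)t_m$. By (ii), the sequence $w_m$ is bounded in $BV_{loc}$. On any given ball, $w_m=p_i^m(t_m\cdot)$ for large $m$ if $z=-M\zeta_i$ with $M$ large. This gives the subsequence. Along it, $w_m\to w=\pi(Y_z)$ for every $z$.

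We have $w=Y$ wherever $Y_z=Y$. By (ii), the components $w^l$ with $l>n$ are constant, hence zero. After rescaling, the bound in (iii) on a fixed ball is $O(\sqrt{t_m})$, and $\Theta(t_m\cdot)$ tends to the identity locally uniformly. So for $i\le n$, the function $w^i$ is nondecreasing in every direction of $Q_i$.

Fix an arm $a$. For $i\in\{a,a+1\}$ and almost every $\sigma$, the increasing limit

$$g^i(\sigma)=\lim_{\lambda\to\infty}w^i(\lambda\tau_a+\sigma\nu_a)\in\{0,1\}$$

exists. By (i), other labels occupy finite area in $\{|\sigma|<\lambda/2\}$, so $g^a+g^{a+1}=1$. Monotonicity in the direction $\zeta_a$ shows that $g^a$ is nonincreasing. Hence $g^a=1_{\{\sigma<F_a\}}$ for a number $F_a$, which lies between $0$ and $\langle z,\nu_a\rangle$. Monotonicity in $\lambda$ now gives

$$w^a=0\ \text{ on }\{\langle x,\nu_a\rangle>F_a\},\qquad w^{a+1}=0\ \text{ on }\{\langle x,\nu_a\rangle<F_a\}.\tag{5.6}$$

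If $\sum_aF_a<0$, the open set where $\langle x,\nu_a\rangle>F_a$ for all $a$ is nonempty and carries no label. If $\sum_aF_a>0$, the same holds with the inequalities reversed. Thus $\sum_aF_a=0$, and there is $z'$ with $\langle z',\nu_a\rangle=F_a$ for all $a$. By (5.6), $w\le Y_{z'}$ componentwise, so $w=Y_{z'}$.

Far out along any strip parallel to arm $a$, the labeling $Y_z$ depends only on $\langle z,\nu_a\rangle$. Since $\pi$ acts pointwise, $F_a$ is a function of this number alone.

Let $n=3$. Then $F_1(d_1)+F_2(d_2)+F_3(d_3)=0$ whenever $d_1+d_2+d_3=0$. Setting one argument to zero shows that the $F_a$ equal one odd function $F$. This function is additive and $|F(d)|\le|d|$, so $F(d)=\varepsilon d$ for some $\varepsilon$. Hence $\pi(Y_z)=Y_{\varepsilon z}$. The identity $p^m\circ p^m=p^m$ passes to the limit and gives $\varepsilon^2=\varepsilon$. Taking $z=-M\zeta_i$ with $M\to\infty$ yields $\pi_i=e_i$ if $\varepsilon=1$, and $\pi_i=Y$ if $\varepsilon=0$. ∎

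For $p\in\mathcal P$ we have $J(p_i)\le J(e_i)$, so $p_i\in BV$. Hence $p_i$ has an *outer trace* on $\partial E_i\cap\Omega$. At almost every point this is its limit along the normal from outside $E_i$.

**Lemma 5.** *Let $p\in\mathcal P$. On arm $a$, the outer traces of $p_a$ and $p_{a+1}$ are constant for almost all $s\in(0,\ell/20)$. For every limit in Lemma 4 with $p^m=p$:*

- *for $d>0$, $F_a(d)=d$ if the outer trace of $p_a$ is $e_a$, and $F_a(d)=0$ otherwise;*
- *for $d<0$, $F_a(d)=d$ if the outer trace of $p_{a+1}$ is $e_{a+1}$, and $F_a(d)=0$ otherwise.*

*Proof.* By symmetry it suffices to treat $p_a$ and a fixed $d>0$. Constants may depend on $d$. Let $P(s)$ be the outer trace of $p_a$. Put $z=d\nu_a$, $d(s)=\langle z,\nu_a(s)\rangle\in[d/2,d]$ and $M=d+1$. For $|\sigma|<M$ and $2Mt<s<\ell/20$ define

$$V_t(s,\sigma)=p(y_{tz})(\Psi_a(s,t\sigma)).$$

In this region $y_{tz}=y(\cdot-tz)$ for small $t$. So $V_t\to V$ in $L^1_{loc}$ as $t\to0$, where

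$$V(s,\sigma)=\begin{cases}e_a,&\sigma<0,\\P(s),&0<\sigma<d(s),\\e_{a+1},&\sigma>d(s).\end{cases}$$

By Lemma 3(i), other labels than $a$ and $a+1$ occupy measure $O(t)$ in the coordinates $(s,\sigma)$. Hence $P(s)\in\{e_a,e_{a+1}\}$ almost everywhere.

We have $\partial_s\Psi_a=(1+\rho\kappa_a)\Theta\tau_a$, and the Jacobian of $\Psi_a$ is $1+\rho\kappa_a$. So for $v=p(y_{tz})$, the map $\Psi_a$ carries the measure $\partial_s(v^i\circ\Psi_a)$ to $\langle\Theta\tau_a,Dv^i\rangle$. Apply Lemma 3(iii) with $b=\tau_a$ on the ball of radius $s'-s+2Mt$ about $\gamma_a(s)$, and divide by $t$. For $i\in\{a,a+1\}$ and almost all $s<s'$ this gives

$$\int_{-M}^M\big(V_t^i(s,\sigma)-V_t^i(s',\sigma)\big)_+\,d\sigma\le C\,(s'-s+t)^{1/2}.\tag{5.7}$$

Let $t\to0$. For almost all pairs, $P(s)\ne P(s')$ forces $d/2\le C|s-s'|^{1/2}$. Hence $P$ is constant almost everywhere. So $V(s,\cdot)$ has a single jump, at $H(s)=d(s)$ if $P=e_a$ and at $H(s)=0$ otherwise.

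Let $w=\pi(Y_z)$. For $\lambda>2M$, the functions $V_{t_m}(t_m\lambda,\sigma)$ converge in $L^1_{loc}$ to $w(\lambda\tau_a+\sigma\nu_a)$. In (5.7) put $t=t_m$ and $s=t_m\lambda$. Average over $\lambda$ in a bounded interval and over $s'\in(s_0,2s_0)$. Let $m\to\infty$ and then $s_0\to0$. For almost all $\lambda>2M$ and $|\sigma|<M$ we obtain

$$w^a(\lambda\tau_a+\sigma\nu_a)\le1_{\{\sigma<H(0)\}},\qquad w^{a+1}(\lambda\tau_a+\sigma\nu_a)\le1_{\{\sigma>H(0)\}}.$$

Letting $\lambda\to\infty$ shows that $F_a(d)=H(0)$. ∎

### Theorem 1

*Proof.* (a) Let $i$ be present at $q$. Apply Lemmas 4 and 5 with $z=-M\zeta_i$ and $M\to\infty$, using either arm that bounds $E_i$. Every subsequential limit of $p_i(t\,\cdot)$ is $e_i$ if the outer trace of $p_i$ on that arm is $e_i$, and is $Y$ otherwise. So the whole family converges as $t\to0$.

In the first case $S_i$ has density $0$ at $q$, and $i$ is free at $q$ by Lemma 1. In the second case $i$ is pinned at $q$. The same argument applies at the nearby points of both arms, where the trace is the same. So the status of $i$ is locally constant on $\partial E_i\cap\Omega$, which proves (a).

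(b) By Lemma 4, the three labels at a junction have the same status. Together with (a), this shows that the set of points where all present labels are pinned is open and closed in $\Sigma$. So is the set of points where all are free. A junction $q\in N$ lies in one of the two sets, and hence all of $N$ does.

Let $\mathcal P_0$ be the set of those $p\in\mathcal P$ for which all present labels are free on $N$. It remains to find one $\delta$ for all of $\mathcal P_0$.

*Claim: there is $r_0>0$ such that no $p\in\mathcal P_0$ eliminates a label present at $q$ in $B_{r_0}(q)$.* Otherwise there are $p^m\in\mathcal P_0$ with

$$0<t_m=\operatorname{dist}\Big(q,\bigcup_{i\le3}\operatorname{spt}S_i(p^m)\Big)\to0 .$$

A limit from Lemma 4 satisfies $\pi_i=e_i$ on $B_1$, and hence everywhere, for all $i\le3$. But by Lemma 1, the set $\bigcup_{i\le3}S_i(p^m)$ fills at least $1/400$ of $B_{2t_m}(q)$. This contradiction proves the claim.

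Now suppose that no $\delta$ works for $K$. Then there are $p^m\in\mathcal P_0$, a label $i$, points $q_m\in K\cap\partial E_i$ converging to some $q'$, and points $x_m\in\operatorname{spt}S_i(p^m)$ converging to $q'$. Since $J(p_l^m)\le J(e_l)$, a subsequence of $p^m$ converges in $L^1$ to a substitution $p$. By lower semicontinuity, $p\in\mathcal P$.

By the claim, the labels at $q$ are free for $p$, so $p\in\mathcal P_0$. However, the bound of Lemma 1 passes to the limit and gives $q'\in\operatorname{spt}S_i(p)$. Since $i$ is present at $q'\in N$, this is a contradiction. ∎

### Theorem 2

*Proof.* Suppose that the labels $1,2,3$ are pinned at a junction $q\in N$. Write $f^t=f(q+t\,\cdot)$ for rescaled functions. Then $y^t\to Y$ and $p_i^t\to Y$ in $L^1_{loc}$ for $i\le3$. The arms of $y^t$ converge in $C^1$ to those of $Y$.

Take $U$ from Lemma 2 and $\eta\in C_c^\infty(B_2;[0,1])$ with $\eta=1$ on $B_1$. Define $u_t\in D'$ by $(u_t)^t=\eta U+(1-\eta)y^t$. Since $U=Y$ wherever $\eta\ne1$, the product rule gives

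$$\limsup_{t\to0}TV((u_t)^t;B_2)\le TV(U;B_2).$$

Both $u_t$ and $p(u_t)$ equal $y$ outside a compact subset of $B_{2t}(q)$. Hence $J(p(u_t))\le J(u_t)$ implies

$$TV(p(u_t)^t;B_2)\le TV((u_t)^t;B_2)+Ct .$$

On $B_2$, the function $p(u_t)^t$ is a pointwise convex combination of $p_1^t,p_2^t,p_3^t$, so it converges to $Y$. Lower semicontinuity gives $TV(Y;B_2)\le TV(U;B_2)$, contrary to Lemma 2. So All fails, and Theorem 1(b) gives Nothing. ∎

### Corollary 1

*Proof.* Let $p$ write $y$ on $A$. Then $S_i(p)=A\setminus E_i$, so $A\subset S_i\cup S_j$ for $i\neq j$. Theorem 2 gives $\operatorname{spt}A\cap\Sigma=\emptyset$.

Let $p'$ and $p''$ write $y$ on $A\cap E_i$ and on $A\setminus E_i$, respectively. Each point of $\Omega$ has a neighbourhood on which one of them is the identity and the other equals $p$. So for $u\in D'\cap BV$,

$$J(p'(u))+J(p''(u))=J(p(u))+J(u).$$

Also $J(p(u))=J(p(p''(u)))\le J(p''(u))$. Hence $J(p'(u))\le J(u)$. ∎

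### Theorem 3

We first let $h\to0$ for a fixed stencil. Pixel labelings are regarded as piecewise constant functions.

**Lemma 6.** *Fix a stencil with norm $\varphi$. Let $p^h$ be relaxed improving for $J_h$ along a sequence $h\to0$, and let pixels $x_h\in S_i(p^h)$ converge to $x\in\Omega$. Then a subsequence of $p^h$ converges in $L^1$ to a substitution $p$ that is relaxed improving for $J^\varphi$, and $x\in\operatorname{spt}S_i(p)$.*

*Proof.* We have $J_h(p_l^h)\le J_h(e_l)$, and the stencil contains the nearest neighbours. So the $p_l^h$ are bounded in $BV$, and a subsequence converges to a substitution $p$.

The term of (1.2) for offset $o$ and label $l$ is $\alpha_o/2$ times

$$h^{-1}\int_{\Omega\cap(\Omega-ho)}|u^l(\cdot+ho)-u^l|.$$

Along $L^1$-convergent sequences, the lower limit of this quantity is at least the variation of the limit function in direction $o$. For the pixel averages $u_h$ of a fixed $u\in D'\cap BV$ it is at most $|D_ou^l|(\Omega)$, by Jensen's inequality and the convexity of $\Omega$. Therefore

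$$J^\varphi(p(u))\le\liminf J_h(p^h(u_h))\le\limsup J_h(u_h)\le J^\varphi(u).$$

It remains to prove a discrete form of Lemma 1. Let $L=\max_o|o|_\infty$. Let $W_j$ be the square of pixels within $\ell^\infty$-distance $jLh$ of $x_h$, and let $\mu_j$ count the pixels of $S=S_i(p^h)$ in $W_j$. Then $\mu_0=1$. We consider $j\ge1$ with $jh$ below a small constant, so that $W_j$ stays inside $\Omega$.

Let $u=e_i$ on $W_j$ and $u=p_i^h$ elsewhere, so that $J_h(p_i^h)\le J_h(u)$. An edge leaving $W_j$ changes its cost only if its inner end lies in $S\cap(W_j\setminus W_{j-1})$. Hence the number of nearest-neighbour edges inside $W_j$ that leave $S$ is at most $C(\mu_j-\mu_{j-1})+Ch\mu_j$. At most $4(\mu_j-\mu_{j-1})$ further nearest-neighbour edges leave $S\cap W_j$. The edge isoperimetric inequality in $\mathbb Z^2$ gives

$$\sqrt{\mu_j}\le C(\mu_j-\mu_{j-1})+Ch\mu_j .$$

Since $h\sqrt{\mu_j}\le(2jL+1)h$ is small, the last term can be absorbed. It follows that $\sqrt{\mu_j}-\sqrt{\mu_{j-1}}\ge1/(4C)$, and so $h^2\mu_j\ge(jh)^2/(4C)^2$. In the limit, $S_i(p)$ has positive area in every ball about $x$. ∎

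*Proof of Theorem 3.* Suppose that the statement fails for $\delta=1/m$, for every large $m$. Pass to subsequences in $h$ and $m$ so that the offending label $i$ is always the same. Lemma 6 then provides

- norms $\varphi_m$ with $|\varphi_m-1|\le1/m$ on the unit circle,
- substitutions $p^m$ that are relaxed improving for $J^{\varphi_m}$,
- points $x_m\in\operatorname{spt}S_i(p^m)$ within distance $1/m$ of $K\cap\partial E_i$.

The $p_l^m$ are bounded in $BV$. Along a further subsequence, $p^m\to p$ in $L^1$ and $x_m\to q\in K\cap\partial E_i$. By lower semicontinuity, $p$ is relaxed improving for $J$. By Assumption 1, $p(y)=y$.

The constants in Lemma 1 do not depend on $m$, so $q\in\operatorname{spt}S_i(p)$. Thus $i$ is present but not free at $q\in N$, which contradicts Theorem 2.

At least two labels are present at each point of $K$, so the last assertion of the theorem follows. ∎
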